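# How Long Oversight Lasts in an Induction Head: A Sharp Horizon Law for a Simplified Two-Layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Sato showed that relative positional encoding (RPE) gives an induction head a previous-token score that does not depend on position, and argued that it therefore avoids overlooking late patterns. We determine how far this advantage survives training in a simplified two-layer attention-only transformer with purely positional first-layer keys. Prompts have length $T$ and consist of recurring trigger–output pairs over a fixed vocabulary of size $V$. All entries of the three associative memories are trained together by population gradient flow, from a zero first layer and diagonal upper layers.

For $T^2\le s\le\exp(T^{1/2-1/(2V)-\varepsilon})$, the loss at time $s$ is $O(T/s)$. Yet the prediction is decided by the output tokens in a prefix of length $(T\log^2s)^{V/(2V-1)}T^{o(1)}$, and this length is sharp. Reading a constant fraction of the context therefore requires stretched-exponential training time. With polynomially small weight decay, the oversight persists at every minimizer among permutation-invariant weights. There, RPE uses $T^{V/(2V-1)+o(1)}$ positions, while $O(\log^6T)$ positions decide between conflicting trigger–output assignments under absolute positional encoding.

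## 1 Introduction

An induction head completes a pattern $A\,B\dots A$ with $B$, and is one of the basic circuits of in-context learning [1, 2]. Its first layer copies each token to the next position. Its second layer finds the positions whose copied token matches the query. Bietti et al. [3] described the weights of this circuit as associative memories and derived them from three gradient steps.

Wang and Sato [4] used this description to study *oversight*, the failure to use patterns late in the context. With absolute positional encoding (APE), the previous-token score learned in one step decays with position. With RPE, they prove that it does not. They also show that sufficiently strong memories weigh conflicting patterns by frequency, wherever those patterns occur.

However, a constant score does not give a constant attention weight. A previous-token score $a$ yields weight about $e^a/(e^a+t)$ at position $t$, an effect already visible in Proposition 2 of [4]. Avoiding oversight thus depends on how large training makes $a$. When patterns recur, the loss can also be lowered by sharpening the second layer on the early occurrences. The two layers share the work, and the first may stop far short of covering the context.

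We compute the outcome for the model and data of Section 3, with $V$ fixed and $T\to\infty$. Our contributions are as follows.

- We find the exact exponent of the usable context under joint gradient flow, from time $T^2$ until that context reaches $T^{1-\varepsilon}$ (Theorem 1). Reading a constant fraction of the context takes time at least $\exp(T^{1/2-1/(2V)-o(1)})$.
- We examine the scenario for which [4] recommends RPE, a trigger absent from the first half of the context. The trained model answers incorrectly with probability tending to one, from time $T^2$ up to time $\exp(T^{(V-2)/(2V+2)-\varepsilon})$ (Theorem 2).
- We show that the oversight is permanent at permutation-invariant minimizers with weight decay $T^{-b}$. There we separate RPE, which uses polynomially many positions, from APE, where polylogarithmically many are decisive (Theorem 3).

## 2 Related work

| Paper | Training analysed | Conclusion |
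|---|---|---|
| Bietti et al. [3] | one step per matrix | the APE score decays with position |
| Wang and Sato [4] | one step per matrix | the RPE score is independent of position |
| Nichani et al. [5], Chen et al. [6] | in stages | convergence to an induction head |
| Muşat et al. [8] | three scalars, jointly | time at which the head emerges |
| This paper | three matrices, jointly | usable context as a function of training time |

**Learning of induction heads.** Reduced two-layer models close to ours are analysed in [5, 6]. Reddy [7] introduced a three-parameter description of the circuit. Muşat et al. [8] use data symmetry to confine training to a small subspace, an idea we also use. They then analyse three coordinates with the others frozen. Gibson, Cui and Reddy [9] study circuit formation through a previous-token bias and a matching strength. Kawata et al. [10] show that the training distribution selects between induction and a positional shortcut. These works ask whether and when the circuit appears. We ask how much context it reads long afterwards, with all $\Theta(T)$ positional scores trainable.

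**Attention dilution.** The dilution of bounded softmax scores in long inputs is well known [11, 12]. Singh, Mishra and Raut [13] use it to explain the decay of a rotary head beyond its training length. Our failure occurs within the training length, and its scale is derived from the dynamics. The logarithmic growth of the output weights parallels separable logistic regression [14]. Corollary 1 is a form of context hijacking [15].

## 3 Preliminaries

### 3.1 Bigram model with triggered transitions

Fix $K\ge2$. The vocabulary has $K$ trigger tokens and $K$ output tokens, so $V=2K$. Draw a uniformly random bijection $f$ from triggers to outputs, and independent uniform triggers $x_1,\dots,x_N,q$. The prompt is
$$z_{1:T}=\bigl(x_1,f(x_1),\dots,x_N,f(x_N),q\bigr),\qquad T=2N+1,$$
and the label is $f(q)$. This is the triggered bigram model of [3, 4] in which outputs are drawn without replacement and each output is followed by a uniform trigger.

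### 3.2 Transformer architecture

We take orthonormal embeddings and represent the memories $W_K^1,W_K^2,W_O^2$ by their score matrices $A,B,M$. The model computes
$$S_{tj}=\operatorname*{softmax}_{j\le t}A[z_t,t-j],\qquad \sigma_t=\sum_{j\le t}S_{tj}B[q,z_j],$$
$$\alpha=\operatorname{softmax}(\sigma_{1:T}),\qquad \xi_v=\sum_{t\le T}\alpha_tM[v,z_t].$$
The prediction is the softmax of $\xi$ over the $K$ output tokens, and $\mathcal L$ is the population cross-entropy loss. This is the RPE model. The APE model replaces $A[z_t,t-j]$ by $A[t,j]$.

As in the gradient calculations of [3, 4], second-layer keys read the copied tokens, while queries and values read the original tokens. We additionally omit token–token scores in the first layer. There is no feed-forward layer.

### 3.3 Training and horizon

Gradient flow with first-layer learning rate $\eta\ge1$ is
$$\dot A=-\eta\nabla_A\mathcal L,\qquad \dot B=-\nabla_B\mathcal L,\qquad \dot M=-\nabla_M\mathcal L.$$
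It starts from $A=0$, $B[k,v]=\tau_2\mathbf 1\{k=v\}$ and $M[v,v']=\tau_3\mathbf 1\{v=v'\}$, for any constants $\tau_2,\tau_3>0$. Ordinary gradient flow is the case $\eta=1$.

**Definition 1 (horizon).** A sequence of models indexed by $T$ has *horizon* $h$ if the following holds for every fixed $\varepsilon'>0$. With probability $1-o(1)$ over the prompt, the model gives probability $1-o(1)$ to $f(q)$ after any edit of either kind:

- **(H1)** all output tokens after position $hT^{\varepsilon'}$ are replaced by arbitrary output tokens;
- **(H2)** at most $hT^{-\varepsilon'}$ output tokens, at any positions, are replaced by arbitrary output tokens.

By (H1), the model ignores what the rest of the context says. By (H2), no much shorter prefix has this property.

## 4 Theoretical result

Throughout, put
$$\mu=\frac1V,\qquad\kappa=1-\mu,\qquad\theta=\frac{\eta}{\eta+\kappa},\qquad h(s)=(T\log^2s)^\theta .$$
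Note that $\theta>1/2$, and that $\theta=V/(2V-1)$ when $\eta=1$.

### 4.1 Oversight of patterns under gradient flow

**Theorem 1.** *Fix $K,\eta,\tau_2,\tau_3$ and $0<\varepsilon<\kappa/(2\eta)$. Train the RPE model as in Section 3.3. As $T\to\infty$, uniformly over*
$$T^2\le s\le\exp\bigl(T^{\kappa/(2\eta)-\varepsilon}\bigr),$$
*the following hold at time $s$.*

1. *The loss is $O(T/s)$.*
2. *Every output token has previous-token score $\log h(s)+o(\log T)$. All other first-layer scores are $o(1)$.*
3. *The model has horizon $h(s)$.*

The proof is in Appendix A. By part 2, every output token gives its largest first-layer weight to the previous token. An argmax test such as the memory recall metric of [4] therefore reports a perfect head on these tokens.

The mechanism is as follows. Let $a$ be the previous-token score and $P$ the second-layer matching score. Up to logarithmic factors, $e^a$ early matches receive weight $e^P$ each, against a background of total weight $T$. The loss thus depends mainly on $a+P$, and gradient flow divides this sum in the ratio $\eta:\kappa$. Once $a+P$ exceeds $\log T$, the output scale $\gamma$ grows like $\log s$, and $e^{a+P}/T$ grows only like $\gamma^2$, up to a factor $\log T$.

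In particular, for $\theta<\beta<1$ the horizon reaches $T^{\beta}$ at time $\exp(T^{(\beta/\theta-1)/2+o(1)})$. A larger fixed $\eta$ improves the exponents but never gives full coverage in polynomial time.

**Corollary 1 (collision of patterns).** *In the setting of Theorem 1, edit the prompt so that $q$ is followed by $v_1$ within the first $n$ pairs and by $v_2\ne v_1$ afterwards. Fix $\varepsilon'>0$. With probability $1-o(1)$, the model predicts $v_1$ if $n\ge h(s)T^{\varepsilon'}$, and $v_2$ if $n\le h(s)T^{-\varepsilon'}$.*

*Proof.* Apply (H1) given $f(q)=v_1$, and (H2) given $f(q)=v_2$. ∎

The strong memories in Proposition 3 of [4] switch their answer near $n=N/2$. For large $V$ and $\eta=1$, the memories trained for polynomial time switch near $\sqrt T$.

Next we remove the conflict and only delay the first occurrence of the query.

**Theorem 2.** *In the setting of Theorem 1, condition on $q\notin\{x_1,\dots,x_n\}$, where $n\le N$. Fix $\varepsilon'>0$. With probability $1-o(1)$, the top prediction is correct if $n\le h(s)T^{-\varepsilon'}$, and incorrect if $n\ge h(s)^{1+1/V}T^{\varepsilon'}$.*

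For $\eta=1$ and $n=\lfloor N/2\rfloor$, the failure case covers all $T^2\le s\le\exp(T^{(V-2)/(2V+2)-\varepsilon})$. This does not contradict Theorem 2 of [4], which concerns scores after one step on prompts where the trigger occurs exactly twice. It shows that position-independent scores do not suffice to prevent oversight.

### 4.2 Relative versus absolute encoding under weight decay

Call the weights *invariant* if they are unchanged by relabelling the triggers and by relabelling the outputs. Gradient flow from our initialization stays invariant, with or without weight decay.

**Theorem 3.** *Fix $K$ and $b>0$, and let $\lambda=T^{-b}$. Take any minimizer of*
$$\mathcal L+\lambda\bigl(\|A\|_F^2+\|B\|_F^2+\|M\|_F^2\bigr)$$
*among invariant weights. Its loss is $O(\lambda\log^3T)$, and:*

1. *With RPE, it has horizon $T^{V/(2V-1)}$.*
2. *With APE, there is a set $\mathcal J$ of $O(\log^6T)$ positions, depending only on the weights, with the following property. With probability $1-o(1)$, the model still predicts $f(q)$ when all outputs outside $\mathcal J$ are rewritten according to any other bijection $f'$.*

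Theorems 2 and 3 are proved in Appendix B.

## 5 Conclusion

On recurring patterns, our RPE model learns a correct induction head with a vanishing loss, but one that reads a vanishing fraction of its context. Further training enlarges that fraction only by a power of $\log s$. Under weight decay, RPE is far better than APE, as Wang and Sato anticipated, but for large vocabularies the gain stops near $\sqrt T$ positions.

## 6 Limitations

The results concern the architecture of Section 3, a fixed vocabulary, and the population loss at the last position. They do not cover adaptive optimizers or trainable factorizations of the score matrices. They are asymptotic, and we report no experiments. APE is treated only under weight decay, and Theorem 3 does not address non-invariant minimizers. Theorem 2 leaves a gap between $h$ and $h^{1+1/V}$.

## Appendix A. Learning of the induction head

### A.1 Setup

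**Reduction by symmetry.** The loss and the initialization are invariant, so the whole flow is. Invariant weights have the following form.

- $A[v,\ell]$ depends only on the lag $\ell$ and on whether $v$ is a trigger or an output. Let $a$ be the lag-one score of outputs. Let $a^\perp$ be the vector of all other scores in these two tables.
- Adding a constant to a row of $B$ changes nothing, so we centre each row. Then $W=B[q,\cdot]$ equals $P$ at $q$, $Q$ at the other triggers and $R$ at outputs, with $P+(K-1)Q+KR=0$. Initially $P=P_0:=\kappa\tau_2$ and $Q=-\mu\tau_2$.
- Up to a common shift, $\xi_v$ is $\gamma$ times the attention on token $v$. Here $\gamma=M[v,v]-M[v,v']$ for outputs $v\ne v'$.

The attention weights then depend only on which $x_i$ equal $q$. In particular, editing output tokens does not change them. We fix $q$ and $f$.

Call position $2i$ a *hit* if $x_i=q$. Put
$$w_t=e^{\sigma_t},\quad Z=\sum_tw_t,\quad U_k=\sum_{i:x_i=k}w_{2i},\quad u_k=\frac{U_k}Z,\quad Y=Z-U_q.$$
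The prediction is $p=\operatorname{softmax}(\gamma u)$, indexed by triggers. Let $\rho=1-p_q$.

Write $E=e^a$, $X=Ee^P/T$ and $\Omega=E\log T$. For constants $0<\delta<1/4$ and $\Lambda\ge1$, define the region $\mathcal R$ by

- **(R1)** $a\ge0$, $\ P\ge P_0$, $\ \gamma\ge\tau_3$, and $-2P/(K-1)\le Q\le0$;
- **(R2)** $P\le\Lambda(1+a)$ and $\|a^\perp\|_2\le1$;
- **(R3)** $E\le T^{1-\delta}$ and $e^P\le T^{1-\delta}$;
- **(R4)** $\gamma^2\le\Lambda P^4(1+X)$.

In $\mathcal R$ we have $\max W=P$ and $\|W\|_\infty\le2P$.

**Conventions.** The lemmas hold uniformly in $\mathcal R$ for large $T$. Constants in $\lesssim$ and $\asymp$ do not depend on $\Lambda$. Constants in $O(\cdot)$, and the small exponent $c>0$, may. The symbol $\tilde O$ also hides powers of $1+P$. By (R2), $\tilde O(\Omega^{-c})=O(\Omega^{-c/2})$, and by (R3), $\Omega\le T$. For a random variable, $\|\cdot\|_r$ is its $L^r$ norm.

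**Previous token and remainder.** For even $t$, put $\omega_t=S_{t,t-1}$ and $\nu_t=(E+t)^{-1/2}$. For odd $t$, put $\omega_t=0$ and $\nu_t=t^{-1/2}$. By (R2), the scores $y$ from $a^\perp$ that occur in row $t$ satisfy $\sum|e^y-1|\le2\sqrt t$. Hence, for even $t$,
$$\omega_t=\frac{E}{E+n_t},\qquad n_t\asymp t,\qquad |n_t-t|\lesssim\sqrt t.$$
Let $S'$ be $S$ with the entries $\omega_t$ set to zero, so that $S'_{tj}\lesssim\nu_t^2$. Then
$$w_t=w_t^\circ e^{\zeta_t},\qquad w_t^\circ=e^{\omega_tW(z_{t-1})},\qquad \zeta_t=\sum_jS'_{tj}W(z_j),$$
where $w^\circ_t=1$ for odd $t$. The variable $\zeta_{2i}$ depends only on $x_1,\dots,x_{i-1}$.

Finally, with all sums over even $t$, define
$$H=\sum\omega_te^{P\omega_t},\qquad H_-=\sum\omega_te^{Q\omega_t},\qquad G=\sum\bigl(e^{P\omega_t}-e^{Q\omega_t}\bigr),$$
$$I=\sum\omega_t(1-\omega_t)\bigl(Pe^{P\omega_t}-Qe^{Q\omega_t}\bigr),$$
$$\bar Z=T+\frac GK,\qquad\bar m=1-\frac T{\bar Z},\qquad\bar\rho=\frac{(K-1)e^{-\gamma\bar m}}{1+(K-1)e^{-\gamma\bar m}}.$$

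### A.2 Supporting lemmas

**Lemma 1 (deterministic sums).**

(a) $\Omega+Ee^P/P\lesssim H\lesssim\Omega+PEe^P$. Also $H\lesssim G\lesssim PH$, $\ H\lesssim I\lesssim PH$, and $H_-\le H$.

(b) We have
$$\sum_t\nu_te^{P\omega_t}=\tilde O(\sqrt T+e^P\sqrt E),\qquad\sum_te^{2P\omega_t}=\tilde O(T+Ee^{2P}),$$
$$\sum_t\omega_t\nu_te^{P\omega_t}\lesssim e^P\sqrt E=O(\Omega^{-c}H).$$

(c) If $P\ge(\log\log T)^2$, then each of $G,H,I$ equals $(1+o(1))Ee^P/(2P)$, and $H_-=o(H)$.

*Proof.* By (R3), $\sum\omega_t\asymp\Omega$. Also $e^{P\omega_t}\lesssim1$ for $t\ge PE$. Splitting at $t=PE$ gives the upper bound on $H$ and the first two bounds in (b). The third sum is bounded using $\sum\omega_t\nu_t\lesssim\sqrt E$.

If $E>P$, the indices $E/P\le i\le2E/P$ have $\omega_{2i}e^{P\omega_{2i}}\asymp e^P$. They contribute $\asymp Ee^P/P$ to $H$, which up to a constant dominates the contribution of all $i<E/P$. If $E\le P$, there are no indices $i<E/P$, and (R2) bounds $E$ and $P$, so $Ee^P/P\le\Omega$. This proves the lower bound on $H$. Since $P(1-\omega_{2i})\gtrsim1$ for $i\ge E/P$, it also proves $I\gtrsim H$. The remaining bounds in (a) hold term by term, using
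$$(1-e^{-P_0})\,\omega e^{P\omega}\le e^{P\omega}-e^{Q\omega}\le3P\omega e^{P\omega}.$$

By (a) and (R2), $e^P\sqrt E/H$ is both $O(PE^{-1/2})$ and $O(E^\Lambda/\log T)$. The geometric mean with weight $1/(8\Lambda)$ on the second bound is $O(\Omega^{-c})$. This completes (b).

For (c), note that $E/P\to\infty$ by (R2). The terms with $\omega_t\le1/2$, the $Q$-parts of the other terms, and $H_-$ together contribute $O(Pe^{P/2}\Omega)=o(Ee^P/P)$. For the rest, put $y=Pt/E$. Then $P(1-\omega_t)\asymp y$. On compact subsets of $y\in(0,\infty)$, we have $P(1-\omega_t)=y+o(1)$ and $\omega_t=1-o(1)$. After division by $Ee^P/(2P)$, the three sums are dominated Riemann sums of mesh $2P/E$. Their limits are $\int_0^\infty e^{-y}dy=1$ for $G$ and $H$, and $\int_0^\infty ye^{-y}dy=1$ for $I$. ∎

We differentiate in three kinds of direction. In each, the derivative of $\sigma_t$ splits as $d_t=d_t^\circ+d_t'$:

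| Direction | $d_t^\circ$ | $d_t'$ |
|---|---|---|
| $a$ | $\omega_t(1-\omega_t)W(z_{t-1})$ | $-\omega_t\zeta_t$ |
| unit vector $v$ in $a^\perp$ | $0$ | $\sum_jS'_{tj}v_{tj}\,(W(z_j)-\sigma_t)$ |
| $W'$ | $\omega_tW'(z_{t-1})$ | $\sum_jS'_{tj}W'(z_j)$ |

Here $v_{tj}$ is the coordinate of $v$ used by entry $(t,j)$. The function $W'$ is constant on the same three classes as $W$, has sum zero, and satisfies $\|W'\|_\infty\le1$. In all cases $|d_t|\lesssim P$ and $|d^\circ_t|\lesssim P\omega_t$.

Let $\Delta_i$ denote the value at $x_i=q$ minus the value at $x_i\ne q$. Set
$$J=\frac1K\sum_i\Delta_i(w_{2i}^\circ d_{2i}^\circ)=\tilde O(H),\qquad D_0=\sqrt T+e^P+\Omega,\qquad D_1=D_0+e^P\sqrt E.$$

**Lemma 2 (moments).** *The variable $\zeta_t$ has sub-Gaussian norm $O(P\nu_t)$. For $k\ne q$ and each direction above,*
$$\|U_k-N/K\|_2,\quad\|Y+U_k-T\|_2,\quad\Bigl\|\sum_{t\text{ not a hit}}w_t|d_t|\Bigr\|_2\quad\text{are }\tilde O(D_0),\tag{1}$$
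$$\|U_q-(N+G)/K\|_2,\quad\Bigl\|\sum_tw_td_t-J\Bigr\|_2\quad\text{are }\tilde O(D_1),\tag{2}$$
$$\sum_i\bigl\|\Delta_i(w_{2i}d_{2i}-w_{2i}^\circ d_{2i}^\circ)\bigr\|_1=O(\Omega^{-c}H).\tag{3}$$
*Bound (3) also holds for $d=d^\circ\equiv1$, in which case $J=G/K$.*

*Proof.* For $j<T$, the mean of $W(z_j)$ is $(-1)^jR$. The alternating sum of row $t$ of $S'$ is $O(\sqrt t\,\nu_t^2)=O(\nu_t)$, and its sum of squares is $O(\nu_t^2)$. Hoeffding's inequality gives the first claim. The same argument applies to $W'$, and Cauchy–Schwarz handles $a^\perp$. So, for each fixed $r$,
$$\|d'_t\|_r=O(P\nu_t).$$

We have $P\nu_t=O(1)$ for even $t$, by (R2), and for odd $t\ge P^2$. At these positions $\|e^{\zeta_t}-1\|_r=O(P\nu_t)$. The other positions number at most $P^2$ and have $w_t\le e^P$.

By Hölder's inequality and Lemma 1(b), replacing $(w,d)$ by $(w^\circ,d^\circ)$ in (2) therefore costs $\tilde O(D_1)$. In (1) it costs only $\tilde O(D_0)$, because $w_t^\circ\le1$ off the hits.

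The resulting sums have independent terms. Their standard deviations are $\tilde O(\sqrt T)$ in (1) and $\tilde O(D_1)$ in (2). Their means are as stated up to $\tilde O(\Omega)$. Indeed, $\sum_ie^{Q\omega_{2i}}=N-O(P\Omega)$, and the values of $|w^\circ_{2i}d^\circ_{2i}|$ at $x_i\ne q$ sum to $O(P\Omega)$.

For (3), write $wd-w^\circ d^\circ=(e^\zeta-1)w^\circ d^\circ+e^\zeta w^\circ d'$ at $t=2i$. The factor $e^\zeta$ does not depend on $x_i$. Also $|\Delta_iw^\circ|\lesssim P\omega_te^{P\omega_t}$ and $|\Delta_id'|\lesssim P\omega_t\nu_t$. So the $i$th term of (3) is $\tilde O(\omega_t\nu_te^{P\omega_t})$, and Lemma 1(b) applies. For $d\equiv1$, the term is $(e^\zeta-1)\Delta_iw^\circ$ and obeys the same bound. ∎

The loss becomes as small as $e^{-\gamma}$, so exceptional events must be rarer than that.

**Lemma 3 (concentration).** *Put $g=\sqrt\gamma\log T$. There is an event $\mathcal G$ whose complement has probability at most $e^{-\gamma}T^{-C}$ for every fixed $C$. On $\mathcal G$, we have $|\zeta_t|\le Pg\nu_t$ for all $t$, and for $k\ne q$,*
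$$Z=\bar Z\bigl(1+O(T^{-\delta/3})\bigr),\qquad\gamma(u_q-u_k)=\gamma\bar m+O(T^{-\delta/3}).$$
*Consequently $p_k=\frac{\bar\rho}{K-1}(1+O(T^{-\delta/3}))$ on $\mathcal G$, and $\mathcal L=O(e^{-\gamma\bar m})$.*

*Proof.* Define $U_k^\circ$ like $U_k$, using $w^\circ$. Let $\mathcal G$ require

- $|\zeta_t|\le Pg\nu_t$ for all $t$;
- $|U^\circ_k-\mathbb EU_k^\circ|\le g\sqrt T$ for $k\ne q$;
- $|U^\circ_q-\mathbb EU^\circ_q|\le g\,(\sum_te^{2P\omega_t})^{1/2}$.

By Lemma 2 and Hoeffding's inequality, $\mathcal G$ fails with probability $O(Te^{-c\gamma\log^2T})$.

At most $P^2g^2$ positions have $Pg\nu_t>1$, and each has weight at most $e^P$. At the others, $|w_t-w_t^\circ|\le2Pg\nu_tw_t^\circ$ on $\mathcal G$. Summing as in Lemma 2 gives
$$|Y+U_k-T|\le\epsilon_0:=T^{o(1)}\bigl(\gamma e^P+\sqrt{\gamma T}+E\bigr),$$
$$|Z-\bar Z|\le\epsilon_1:=T^{o(1)}\bigl(\epsilon_0+\sqrt\gamma\,e^P\sqrt E\bigr).$$
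Lemma 1(a), (R3) and (R4) give
$$\bar Z\ge T^{1-o(1)}(1+X),\qquad\gamma\le T^{o(1)}\sqrt{1+X},\qquad e^P\sqrt E\le T^{1-\delta/2}\sqrt X.$$
Hence $\gamma\epsilon_0/\bar Z\le T^{-\delta+o(1)}$, $\ \epsilon_1/\bar Z\le T^{-\delta/2+o(1)}$, and $\gamma T/\bar Z\le T^{o(1)}$. The two estimates now follow from $u_q-u_k=1-(Y+U_k)/Z$. Off $\mathcal G$, the loss is at most $\gamma+\log K$. ∎

**Lemma 4 (equations of motion).** *Let $\Gamma=\gamma\bar\rho T/(K\bar Z)^2$, and let each $\mathsf e$ denote a term of size $O(\Omega^{-c}H)$. In $\mathcal R$,*
$$\dot a=\eta\Gamma(I+\mathsf e),\qquad\|\dot a^\perp\|_2=\Gamma\mathsf e,\qquad\dot P=\Gamma(\kappa H+\mu H_-+\mathsf e),$$
$$\dot Q=-\Gamma\Bigl(\mu H+\bigl(\tfrac1{K-1}-\mu\bigr)H_-+\mathsf e\Bigr),\qquad\dot\gamma=\frac{\bar\rho\,(G+\mathsf e)}{K(K-1)\bar Z}.$$

*Proof.* We show that, for each direction in the table,
$$-\partial\mathcal L=\frac{\gamma\bar\rho T}{\bar Z^2}(J+\mathsf e),\qquad\text{and that}\qquad-\partial_\gamma\mathcal L=\frac{\bar\rho}{\bar Z}\Bigl(\frac GK+\mathsf e\Bigr).\tag{4}$$

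These imply the lemma. Each first-layer score is shared by $K$ entries of $A$, and each row of $B$ is used with probability $1/K$. Both give a factor $1/K$. For $P$, take $W'=\mathbf 1_{\{q\}}-\mu$. For $Q$, take $W'=\mathbf 1_{\text{other triggers}}/(K-1)-\mu$. Each column of $\nabla_M\mathcal L$ sums to zero, which gives $\dot\gamma=-\partial_\gamma\mathcal L/(K-1)$.

Put $\varphi_k=\mathbf 1\{k=q\}-p_k$, so that $\sum_k\varphi_k=0$ and $\varphi_q=\rho$. Direct differentiation gives
$$-\frac{\partial\mathcal L}\gamma=\mathbb E\sum_i\frac{\varphi_{x_i}}Zw_{2i}d_{2i}-\mathbb E\frac{(\sum_k\varphi_kU_k)(\sum_tw_td_t)}{Z^2}.\tag{5}$$
Also, $-\partial_\gamma\mathcal L$ is the first expectation with $d\equiv1$. All integrands below are bounded by a power of $T$, and $\bar\rho\ge e^{-\gamma}/2$. The complement of $\mathcal G$ is therefore negligible.

**Case 1: $H\le T^{1-\delta/4}$.** Here $X\le1$, $\ \gamma=\tilde O(1)$, $\ \bar Z=T(1+\tilde O(T^{-\delta/4}))$ and $\bar\rho\asymp1$. By (1), (2) and Cauchy–Schwarz, the second expectation in (5) is
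$$\tilde O\bigl((H+\sqrt T)^2/T^2\bigr)=\mathsf e/T.$$

For the first expectation, we resample one coordinate. Let $F_k=\varphi_k/Z$. Let $F^{(i)}$ and $w^{(i)}$ be computed after replacing $x_i$ by an independent copy. Averaging over $x_i$ and using $\sum_kF^{(i)}_k=0$ gives
$$\mathbb E\bigl[F^{(i)}_{x_i}w_{2i}d_{2i}\bigr]=\frac1K\,\mathbb E\bigl[F_q^{(i)}\Delta_i(w_{2i}d_{2i})\bigr].$$
By Lemma 3 and (3), these terms sum to $(\bar\rho/\bar Z)(J+\mathsf e)$.

It remains to bound the error from replacing $F$ by $F^{(i)}$. Resampling leaves $\sigma_t$ unchanged for $t<2i-1$, and changes it by $O(P/t)$ for the other $t\ne2i$. The softmax is Lipschitz. So, when both prompts lie in $\mathcal G$,
$$\|F-F^{(i)}\|_\infty=\tilde O(T^{-2})\Bigl(w_{2i}+w^{(i)}_{2i}+\sum_{t\ge2i-1}\frac{w_t+w_t^{(i)}}t\Bigr).$$
Multiply by $w_{2i}|d_{2i}|$, take expectations and sum over $i$. Hardy's inequality implies $\sum_j\sum_{t\ge j}b_jb_t/t\le2\sum_tb_t^2$, which we apply with $b_t=\|w_t\|_2$. The total error is
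$$\tilde O(T^{-2})\sum_t\|w_t\|_2^2=\tilde O\Bigl(\frac{T+Ee^{2P}}{T^2}\Bigr)=\frac1T\,\tilde O\Bigl(1+\frac{He^P}T\Bigr)=\frac{\mathsf e}T.$$
This proves both parts of (4).

**Case 2: $H>T^{1-\delta/4}$.** Here $\bar Z\lesssim T^{\delta/4}H$ and $D_1=O(\Omega^{-c}H)$. The two terms in (5) may nearly cancel, so we rewrite them. Put $\psi_t=\rho$ for odd $t$, and $\psi_{2i}=\rho-\varphi_{x_i}$. Then $\psi_t=0$ at hits, $0\le\psi_t\le2\rho$, and $\sum_tw_t\psi_t=\sum_{k\ne q}p_k(Y+U_k)$. Equation (5) becomes
$$-\frac{\partial\mathcal L}\gamma=\mathbb E\frac{(\sum_tw_td_t)\sum_{k\ne q}p_k(Y+U_k)}{Z^2}-\mathbb E\frac{\sum_tw_td_t\psi_t}Z.$$
By Lemmas 2 and 3, the first expectation is $(\bar\rho T/\bar Z^2)(J+\mathsf e)$. The second is $\tilde O(\bar\rho D_0/\bar Z)$. It is absorbed into $\mathsf e$ because $\bar ZD_0/T\lesssim HT^{-3\delta/4}\log T$.

Finally,
$$-\partial_\gamma\mathcal L=\mathbb E\sum_{k\ne q}p_k(u_q-u_k)=\bar\rho\bigl(\bar m+O(T^{-\delta/3})\bigr),$$
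and $\bar ZT^{-\delta/3}\lesssim HT^{-\delta/12}$. This proves (4). ∎

### A.3 Proof of Theorem 1

Take $\delta=\min(\varepsilon,\mu/2)$.

**Step 1: The flow can leave $\mathcal R$ only through (R3).** Since $\Omega\ge\log T$, every error $\mathsf e$ is $o(H)$. By Lemmas 1 and 4, while the flow is in $\mathcal R$ the parameters $a,P,\gamma$ strictly increase, $Q$ decreases, and
$$\dot P\lesssim\dot a\lesssim P\dot P,\qquad-(K-1)\dot Q<2\dot P,\qquad\gamma\dot\gamma\asymp\frac GH\,\frac{\bar Z}T\,\dot P.\tag{6}$$
The middle inequality uses $H_-\le H$ and $\kappa\ge3/4$. Thus (R1) persists, and $P\lesssim1+a$. Moreover,
$$\|a^\perp\|_2=O\Bigl(\int_0^\infty(e^a\log T)^{-c}\,da\Bigr)=o(1).$$
We have $G/H\lesssim P$ and $\bar Z/T\lesssim P^2(1+X)$, and both $P$ and $X$ increase. Integrating the last relation of (6) gives $\gamma^2\lesssim P^4(1+X)$.

The constants in these bounds on $P$ and $\gamma$ do not depend on $\Lambda$. Fix $\Lambda$ larger than both. Then (R2) and (R4) hold strictly until the first time $s_*$ at which (R3) becomes an equality. Below, $s\le s_*$.

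**Step 2: How the layers share the work.** While $P\le(\log\log T)^2$, relation (6) gives $a\lesssim P^2$. So $X\le1$, and $a$, $|Q|$ and $\gamma^2$ are all $o(\log T)$.

Afterwards, Lemma 1(c) gives
$$\frac{dP}{da}=\frac\kappa\eta+o(1),\qquad\frac{dQ}{da}=-\frac\mu\eta+o(1),\qquad\frac{d(\gamma^2)}{dP}\asymp1+\frac XP.$$
Hence, throughout,
$$P=\frac{\kappa a}\eta+o(\log T),\qquad P-Q=\frac a\eta+o(\log T),\qquad a=\theta\log(TX)+o(\log T).\tag{7}$$
In particular $e^P\le T^{\kappa+o(1)}<T^{1-\delta}$, so the flow can exit only at $E=T^{1-\delta}$.

In the second phase, $d\log(X/P)/dP\asymp1$. Integrating the equation for $\gamma^2$ therefore gives, in both phases,
$$\frac XP\lesssim\gamma^2\lesssim\log T+\frac XP.\tag{8}$$

**Step 3: Training time.** Lemma 4 gives $\dot\gamma\asymp\bar me^{-\gamma\bar m}$. Since $1/T\lesssim\bar m\le1$, we have $\dot\gamma\gtrsim e^{-\gamma}/T$. Therefore
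$$e^\gamma\gtrsim s/T.\tag{9}$$

Conversely, suppose $\gamma^2$ exceeds a large constant times $\log T$. Then the second phase has begun, and (8) with Lemma 1(c) gives $G\ge KT$. So $\bar m\ge1/2$ and $\dot\gamma\lesssim e^{-\gamma/2}$. It follows that
$$\gamma\lesssim\sqrt{\log T}+\log(1+s).\tag{10}$$

For $s\le\exp(T^{\kappa/(2\eta)-\varepsilon})$, relations (7), (8) and (10) give
$$a\le(1-2\theta\varepsilon+o(1))\log T<(1-\delta)\log T.$$
So $s_*$ lies beyond the range of the theorem.

In that range, (9) and (10) give $\gamma\asymp\log s$, and (8) gives $X/P\asymp\log^2s$. Thus
$$E=h(s)T^{o(1)},\qquad\bar Z\asymp Ee^P/P\asymp T\log^2s.\tag{11}$$
Together with $\|a^\perp\|_2=o(1)$, this proves part 2. Also $\gamma(1-\bar m)=\gamma T/\bar Z=o(1)$. Lemma 3 and (9) then give $\mathcal L=O(e^{-\gamma})=O(T/s)$, which is part 1.

**Step 4: The horizon.** Work on $\mathcal G$, where $u_q=1-o(1)$. We have $g^2\le T^{1/2-\varepsilon+o(1)}$ and $h\ge\sqrt T$. So $\zeta_t=o(1)$ for all $t\ge h$.

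For $t>hT^{\varepsilon'}$ we also have $P\omega_t=o(1)$, so $w_t=1+o(1)$. These positions receive total attention $O(T/\bar Z)=o(1)$.

By (11), every position has $\alpha_t\le e^P/Z\lesssim P/E=T^{o(1)}/h$. So any $hT^{-\varepsilon'}$ positions also receive total attention $o(1)$.

Edits do not change $\alpha$. After an edit of type (H1) or (H2), the token $f(q)$ therefore keeps attention $1-o(1)$. Since $\gamma\to\infty$, part 3 follows. ∎

## Appendix B. Other theoretical proofs

### B.1 Proof of Theorem 2

Start from an unconditioned prompt. Replace each occurrence of $q$ among $x_1,\dots,x_n$ by an independent uniform trigger other than $q$, and update its output. This produces the conditioned law and can only decrease each $\sigma_t$ and $\zeta_t$. The original prompt lies in $\mathcal G$ with probability $1-o(1)$.

**Short delay.** Let $n\le hT^{-\varepsilon'}$. At positions $t\ge hT^{-\varepsilon'/2}$, the replacement changes $\sigma_t$ by $O(Pn/t)=o(1)$. By Step 4, the hits at these positions originally carried attention $1-o(1)$. They still do, because $Z$ has not increased. So the prediction is correct.

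**Long delay.** Let $n\ge h^{1+\mu}T^{\varepsilon'}$. Put $y_i=1$ if $x_i=q$, and $y_i=-1/(K-1)$ otherwise. Then
$$U_q-\frac1{K-1}\sum_{k\ne q}U_k=\sum_iw_{2i}y_i.\tag{12}$$

For $n/2\le i\le n$, row $2i$ of $S$ gives mass $\frac12+O(\omega_{2i}+\nu_{2i})$ to trigger tokens, none of which is $q$. Hence
$$\sigma_{2i}=\frac{Q+R}2+o(1)=-\mu(P-Q)+o(1).$$
By (7), (11) and $\eta\ge1$, this gives $w_{2i}\ge h^{-\mu}T^{-o(1)}$. The terms $i\le n$ of (12) therefore sum to at most $-hT^{\varepsilon'-o(1)}$.

With probability $1-o(1)$, we have $\zeta_{2i}\le1$ for all $i>n$, by the coupling and Step 4. Since $P\omega_{2i}=o(1)$ there, the remaining terms sum to
$$\sum_{i>n}e^{\min(\zeta_{2i},1)}y_i+O(P\Omega).$$
The first sum is a martingale with bounded increments, so it is $O(\sqrt T\log T)$ with probability $1-o(1)$. Both parts are at most $hT^{o(1)}$. Thus (12) is negative, and some wrong token has a larger logit than $f(q)$. ∎

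### B.2 Proof of Theorem 3

Write $L=\log T$ and $\theta=1/(1+\kappa)$. Constants may now depend on $b$. At a minimizer, the constant offsets in $B$ and $M$ take their norm-minimizing values. Thus $\|B\|_F^2=K\|W\|_2^2$ and $\|M\|_F^2=(K-1)\gamma^2$.

We use one estimate for both encodings. If row $t$ of the first layer has scores $y_{tj}$, its $\ell_1$ distance from the uniform distribution is at most
$$\pi_t=\frac2t\sum_{j\le t}|e^{y_{tj}}-1|.$$
By Hoeffding's inequality, with probability $1-o(1)$,
$$|\sigma_t|\le\|W\|_\infty\bigl(\pi_t+L/\sqrt t\bigr)\quad\text{for all }t,\tag{13}$$
and each trigger occurs $N/K+O(L\sqrt T)$ times.

**Relative encoding.** Test the objective at $a^\perp=0$ and
$$a=(\theta+\varepsilon)L,\qquad P=(1-\theta)L,\qquad W=\frac P\kappa(\mathbf 1_{\{q\}}-\mu),\qquad\gamma=(b+\varepsilon)L.$$
For small $\varepsilon$ and $\delta$, this point lies in $\mathcal R$ and has $\bar m=1-o(1)$. By Lemma 3, its loss is $o(\lambda)$. We have $\|W\|_2^2=P^2/\kappa$ and $\theta^2+(1-\theta)^2/\kappa=\theta$. Since $\varepsilon$ is arbitrary, the minimum is at most
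$$\lambda\bigl(K\theta+(K-1)b^2+o(1)\bigr)L^2.\tag{14}$$

Now take a minimizer. Its loss is $O(\lambda L^2)$ and at least $\log(1+e^{-|\gamma|})$. So $|\gamma|\ge(b-o(1))L$.

Let $a_*$ be the maximum of zero and all first-layer scores, and let $P_*=\max W$. Since $W$ has sum zero, $0\le P_*\le\sqrt\kappa\,\|W\|_2$. Hence (14) gives
$$a_*^2+P_*^2/\kappa\le(\theta+o(1))L^2.\tag{15}$$
In particular, $t_0:=e^{a_*}L^6\le T^{1-c}$.

Only $O(L^2)$ scores exceed $1$ in absolute value, and the others have Euclidean norm $O(L)$. So $\pi_t=O(L^2e^{a_*}/t+L/\sqrt t)$. By (13), $\sigma_t=o(1)$ for $t>t_0$, and $\sum_{t>t_0}|w_t-1|=O(T^{1-c})$. Let $\alpha_0=\sum_{t\le t_0}\alpha_t$. With probability $1-o(1)$,
$$Z\ge T/2,\qquad|u_q-u_k|\le\alpha_0+O(T^{-c}),\qquad\alpha_0\le2t_0e^{P_*}/T.\tag{16}$$

By Markov's inequality, the loss of the prompt is at most $\lambda L^3$ with probability $1-o(1)$. In that case
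$$\gamma(u_q-u_k)\ge(b-o(1))L\quad\text{for all }k\ne q.\tag{17}$$
Since $|\gamma|=O(L)$, relations (16) and (17) force $\alpha_0\gtrsim1$. Hence $a_*+P_*\ge(1-o(1))L$. Combine this with (15) and the identity
$$a_*^2+\frac{P_*^2}\kappa=\theta(a_*+P_*)^2+\frac\theta\kappa(\kappa a_*-P_*)^2.$$
We obtain $a_*=(\theta+o(1))L$ and $P_*=(1-\theta+o(1))L$. Then (14) gives $|\gamma|=(b+o(1))L$.

Returning to (16) and (17), we find $\alpha_0=1-o(1)$, with $t_0=T^{\theta+o(1)}$. Also $\max_t\alpha_t\le T^{-\theta+o(1)}$. With $h=T^\theta$, an edit of type (H1) or (H2) therefore affects attention mass $o(1)$ and changes each logit by $o(L)$. The margin (17) survives, which proves part 1.

**Absolute encoding.** Let $n=\lceil K(b+1)L\rceil$. Test the objective at $A[2i,2i-1]=L$ for $i\le n$, with all other entries of $A$ zero, and
$$W=\frac{6L}\kappa(\mathbf 1_{\{q\}}-\mu),\qquad\gamma=3bL.$$
The squared norm of this point is $O(L^3)$.

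With probability at least $1-T^{-b-1}$, there is a hit among the first $n$ pairs. Each such hit has weight $(1-o(1))T^6$. Position $1$ has weight at most $T^6$. Every other position puts first-layer mass at most $2/3$ on $q$, so it has weight at most $T^4$. Thus $u_q\ge1/2-o(1)$ and $u_k=o(1)$ for $k\ne q$. The loss is always at most $\gamma+\log K$, so its expectation is $o(\lambda)$.

Every minimizer therefore has squared norm $O(L^3)$ and loss $O(\lambda L^3)$. Put
$$\mathcal J=\{t\le L^6\}\cup\{t:\|A[t,\cdot]\|_2>1\},$$
which has $O(L^6)$ elements. For $t\notin\mathcal J$, we have $\pi_t=O(t^{-1/2})$. So (13) gives $|\sigma_t|=O(L^{5/2}/\sqrt t)=o(1)$.

With probability $1-o(1)$, it follows that $Z\ge T/2$, and that for each trigger the outputs following it outside $\mathcal J$ have total weight $N/K+O(L^3\sqrt T)$. Rewriting those outputs by another bijection only permutes these totals. It changes each logit by $O(|\gamma|L^3/\sqrt T)=o(1)$. By Markov's inequality, the original margin tends to infinity in probability. The prediction is therefore unchanged, which proves part 2. ∎
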